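\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cube}{\{\pm1\}^d}

\title{Curriculum Extraction Distills Circuits of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curriculum extraction~\cite{GK25} trains a small student, one layer at a time, on random projections of the hidden representations of a large teacher. Its known guarantee concerns sparse parities and a two-layer teacher trained in one particular way. It has been unclear whether the hidden representations of a teacher can efficiently transfer a deep computation.

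We prove that they can. Suppose the gates of an unknown Boolean circuit are linear functions of the teacher's activations, along unknown directions and among arbitrary other features. If the eigenvalues of the activations decay as $j^{-1-\alpha}$ for some $\alpha>0$, then a variant of curriculum extraction learns the function computed by the circuit, under any input distribution. The student size and sample complexity are \emph{polynomial in the depth} of the circuit and \emph{independent of the width of the teacher}. The exponent is sharp: at $\alpha=0$ the student may need size exponential in the depth. A second algorithm matches this lower bound for every spectrum, and distills formulas, decision trees and branching programs in polynomial time. Earlier distribution-free guarantees under linear representation took time exponential in the depth, even for decision trees.
\end{abstract}

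\section{Introduction}

Large networks are expensive to deploy, and knowledge distillation~\cite{HVD15} is a standard way to replace one by a small student. In its one-shot form, the student is trained on the teacher's outputs. This can leave the student with a learning problem as hard as the original one, since the outputs need not reveal any intermediate step of the computation.

Panigrahi et al.~\cite{PLM24} showed that checkpoints from the teacher's training can supply such steps as a curriculum. Gupta and Karmalkar~\cite{GK25} then showed that a curriculum can be extracted from the final teacher, by fitting the layers of the student in sequence to random projections of the teacher's hidden layers. Their explanation is that a trained network holds a hierarchy of features which the student can climb. Their experiments use deep transformers. Their theorem treats a hierarchy with a single step, and its proof uses the explicit weights of a two-layer teacher trained on a sparse parity.

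A general theory faces three obstacles. The useful features lie along unknown directions, so the student cannot be trained on them one by one. They are mixed with features that a small student cannot compute, so the matching loss stays large. Finally, each layer is trained on the imperfect output of the previous one, so errors can grow exponentially with depth. We ask when the activations of a teacher suffice, despite these obstacles, to distill a deep computation efficiently.

\paragraph{Linear Representations.}
We work under the \emph{linear representation hypothesis}, which Boix-Adser\`a~\cite{Boi24} brought into the theory of distillation. It says that the intermediate values of some computation of the teacher's output can be read from the activations by linear probes of norm at most $\tau$. Neither the computation nor the probes are known to the learner. Boix-Adser\`a used this hypothesis to distill decision trees and proposed extending the result to more expressive classes. We treat general circuits, with no assumption on the teacher's architecture or training.

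\subsection{Our Results}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the second moment matrix of the teacher's activations, which we scale to have norm at most one. Every teacher then satisfies $\lambda_j\le 1/j$.

\paragraph{Circuits of Any Depth.}
Our main result is that any polynomial improvement on this trivial bound makes curriculum extraction efficient. The formal statement is Theorem~\ref{thm:main}.

\begin{theorem}[Main, Informal]
Fix $\alpha\in(0,1]$. Suppose a teacher on $d$-bit inputs linearly represents the gates of a depth-$L$ circuit of bounded fan-in, and $\lambda_j\le Aj^{-1-\alpha}$. Under any input distribution, layer-wise gradient descent on a random projection of the activations, with an outlier filter between layers, trains a ReLU student to error $\eps$. The student size, the sample complexity and the number of gradient steps are at most
\[
\poly(d)\cdot(AL\tau/\eps)^{O(1/\alpha)}.
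\]
\end{theorem}

The bound involves neither the width of the teacher nor the number of gates. Every polynomial-size circuit is represented by some teacher for which this bound is polynomial. Hence, if one-way functions exist, no method that sees only the teacher's outputs has the same guarantee.

\paragraph{Arbitrary Spectra.}
We also determine the cost of depth when nothing is assumed about the spectrum (Theorems~\ref{thm:any} and~\ref{thm:lower}).

\begin{theorem}[Informal]
A teacher that linearly represents a depth-$L$ circuit can be distilled with student size and sample complexity $2^{O(L)}\poly(d,\tau,1/\eps)$. Some such teachers, with $d,\tau=O(L)$, admit no student smaller than $2^{\Omega(L)}$. For formulas, decision trees and branching programs of size $s$, the upper bound is $\poly(d,s,\tau,1/\eps)$ at any depth. The training time is polynomial in these bounds and the teacher's width.
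\end{theorem}

So the worst-case cost of depth changes from polynomial to exponential exactly at the spectrum $\lambda_j\approx1/j$. The same lower bound shows that the exponent $O(1/\alpha)$ is optimal up to a constant.

\section{Related Work}

\paragraph{Knowledge Distillation}
Matching hidden representations goes back to FitNets~\cite{RBK15}. The guarantees of~\cite{PLM24,GK25} are for sparse parity. They also analyze the training of the teacher, so they are not formally special cases of ours.

The closest general result is that of Boix-Adser\`a~\cite{Boi24}. It distills a linearly represented decision tree in polynomial time under the uniform distribution, and in time exponential in the depth under arbitrary distributions. Le and Weber~\cite{LW26} extend the method to graph algorithms that iterate a decision tree, in time exponential in the depth, the number of iterations and the number of vertices. Both algorithms list candidate features and test each with a probe. They return an explicit tree or graph algorithm, whereas we return a network. In exchange, we never have to identify a feature.

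\paragraph{Learning from Intermediate Steps}
Circuits are learnable when the value of each gate is given as a label~\cite{WLS23,Mal24}. Daniely~\cite{Dan26} shows that layer-wise training of a residual network learns label hierarchies of polynomial depth, even when the order of the labels is unknown. We borrow from that work the design in which every block has frozen random inner weights and is trained on the same target. There, each coordinate of the target is a Boolean label that is a simple function of easier labels, and errors are corrected one coordinate at a time. In our setting no coordinate needs to be Boolean or learnable.

\paragraph{Techniques}
Restoring noisy bits between the layers of a circuit is due to von Neumann~\cite{vN56}. H\"anni et al.~\cite{HMVC24} construct error-correcting layers for features stored along known directions. Our filter is one round of the outlier removal of Dunagan and Vempala~\cite{DV04}, and our analysis of the projection follows~\cite{HMT11}. The second algorithm applies the update of the structured perceptron~\cite{Col02} and of herding~\cite{Wel09} to a sum-of-squares relaxation. Such relaxations were used to avoid identifying hidden structure by Hazan and Ma~\cite{HM16} and Juba~\cite{Jub18}.

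\section{Filtered Curriculum Extraction}

A \emph{teacher} consists of an output $f:\cube\to\{\pm1\}$ and a representation $\varphi:\cube\to\R^m$ with $\|\varphi(x)\|\le1$. For example, $\varphi$ can be the rescaled concatenation of all hidden layers. Inputs come from an arbitrary distribution $\mathcal D$. The \emph{error} of a student is the probability under $\mathcal D$ that it differs from $f$. We write $\sigma(t)=\max(0,t)$ and $R^+$ for the pseudoinverse of $R$.

\begin{definition}[Filtered Curriculum Extraction]\label{def:scheme}
The parameters are a depth $L$, an embedding dimension $r$, a hidden dimension $M$, a sample size $N$, a number of steps $T$ and an accuracy $\eps$. Set
\[
\kappa=8rL/\eps,\qquad H=d+\sqrt r\,(2+2\sqrt\kappa).
\]
Each run of gradient descent below starts at zero and takes $T$ steps of size $1/(32H^2)$.
\begin{enumerate}
\item \textbf{Projection:} Draw $x_1,\dots,x_N\sim\mathcal D$, choose $P\in\R^{r\times m}$, and let $z_j=P\varphi(x_j)$. Let $I_0=\{j:\|z_j\|\le2\}$ and $h_0\equiv0\in\R^r$.
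\item \textbf{Layer-Wise Training:} For $t=1,\dots,L$:
\begin{enumerate}
\item Draw independent uniform $\omega_i\in[-1,1]^{d+r}$ and $b_i\in[-3H,H]$ for $i\le M$. Define
\[
\chi_t(u)=M^{-1/2}\big(\sigma(\omega_i\cdot u-b_i)\big)_{i\le M},
\qquad h_t(x)=V_t\,\chi_t\big(x,h_{t-1}(x)\big).
\]
\item Train $V_t\in\R^{r\times M}$ by gradient descent on $\frac1N\sum_{j\in I_{t-1}}\|h_t(x_j)-z_j\|^2$.
\item Let $\rho_j=h_t(x_j)-z_j$ and $R_t=\frac1N\sum_{j\in I_{t-1}}\rho_j\rho_j^\top$. Keep the examples
\[
I_t=\{j\in I_{t-1}:\ \rho_j^\top R_t^+\rho_j\le\kappa\}.
\]
\end{enumerate}
\item \textbf{Output:} Train $a\in\R^r$ by gradient descent on $\frac1N\sum_{j\in I_L}(a\cdot h_L(x_j)-f(x_j))^2$. Return $x\mapsto\sign(a\cdot h_L(x))$.
\end{enumerate}
\end{definition}

Compared with~\cite{GK25}, we add the filter, train only the outer weights of the current block, and feed $x$ to every block. We also give all blocks the same target. Thus no correspondence between the layers of the teacher and the student is needed.

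\section{Learning Circuits via Curriculum Extraction}

\subsection{Preliminaries}

Fix a constant $K\ge2$. The constants $c,C>0$ and the degrees of all polynomial bounds depend only on $K$, and $C$ may change from line to line.

In a \emph{circuit}, each gate $v$ applies an arbitrary Boolean function to at most $K$ arguments, which are input bits or earlier gates. We write $g_v(x)\in\{\pm1\}$ for the value of a gate or input bit $v$. Input bits have depth zero, and a gate is one deeper than its deepest argument. Every gate has a path to the output gate $o$, so a circuit of depth $L$ has at most $K^L$ gates.

\begin{definition}[Linear Representation]
Let $\tau\ge1$ and $\eta\ge0$. A teacher \emph{$(\tau,\eta)$-represents} a circuit if $g_o=f$ and, for every gate $v$, some $w_v\in\R^m$ satisfies
\[
\|w_v\|\le\tau,\qquad \E_{x\sim\mathcal D}\big(w_v\cdot\varphi(x)-g_v(x)\big)^2\le\eta^2 .
\]
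\end{definition}

The exact hypothesis of~\cite{Boi24} gives $\eta=0$. Let $\lambda_j$ be the $j$-th largest eigenvalue of $\Sigma=\E[\varphi(x)\varphi(x)^\top]$, with $\lambda_j=0$ for $j>m$. In running times, we count evaluations of the teacher and real arithmetic at unit cost, and treat eigendecomposition as a polynomial-time operation.

\subsection{Theoretical Results}

\begin{theorem}[Curriculum Extraction at Any Depth]\label{thm:main}
There are constants $c,C_0>0$ such that the following holds. Let $\eps\in(0,1/2]$ and $k\ge1$, and put
\[
\theta=\frac{c\,\eps}{L\,\tau^{6K}} .
\]
Suppose the teacher $(\tau,\eta)$-represents a circuit of depth at most $L$ with $\eta^2\le\theta/k$. Consider either of the following cases.
\begin{enumerate}
\item \textbf{Random projection:} $\sum_{j>k}\lambda_j\le\theta$ and $k\ge\ln(1/\eps)$. Here $r=C_0k$ and $P$ has independent $\mathcal N(0,1/r)$ entries.
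\item \textbf{Principal components:} $k\lambda_{k+1}\le\theta$. Here $r=k$ and the rows of $P$ are the top $k$ eigenvectors of $\hat\Sigma=\frac1N\sum_j\varphi(x_j)\varphi(x_j)^\top$.
\end{enumerate}
Then, for suitable $M,N,T\le\poly(d,k,L,\tau,1/\eps)$, the scheme of Definition~\ref{def:scheme} returns a student of error at most $\eps$ with probability at least $0.95$.
\end{theorem}

If $\lambda_j\le Aj^{-1-\alpha}$ with $A\ge1$ and $\alpha\in(0,1]$, then $\sum_{j>k}\lambda_j\le Ak^{-\alpha}/\alpha$. The choice $k=\lceil(A/(\alpha\theta))^{1/\alpha}\rceil$ gives the informal theorem. The second case needs only one index at which the spectrum falls below $\theta/k$. For example, it allows most of the teacher's variance to be spread evenly over a very large number of irrelevant directions.

\paragraph{One-Shot Distillation}
If one-way functions exist, there are pseudorandom functions computed by circuits with $s=\poly(d)$ gates~\cite{GGM86}. Let $\varphi$ list the gate values divided by $\sqrt s$, in any orthonormal basis. Theorem~\ref{thm:main} applies with $k=s$, $\tau=\sqrt s$ and $\eta=0$. In contrast, no polynomial-time algorithm with query access to $f$ reaches error $1/3$ under the uniform distribution with constant probability. Testing its student on a fresh input would distinguish $f$ from a random function.

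\subsubsection{Proof Overview}

The projection preserves the gates: each $g_v$ is close in mean square to a linear function $a_v\cdot z$ of the target. We show that after $t$ blocks, $a_v\cdot h_t$ is close to $a_v\cdot z$ for every gate of depth at most $t$. We claim nothing about the other directions.

The first observation is that gradient descent on the squared loss is linear in the target. Fitting the vector $z$ therefore also fits $a\cdot z$, for every $a$, exactly as if $a\cdot z$ had been the only target (Lemma~\ref{lem:gd}). So we may compare block $t$ in direction $a_v$ with any low-degree polynomial of $(x,h_{t-1})$. This polynomial may use the unknown circuit and probes.

We choose a polynomial that evaluates the gate after applying $q(y)=(3y-y^3)/2$ to the student's estimate of each argument. Since $q(\pm1)=\pm1$ and $q'(\pm1)=0$, a small error $e$ becomes $O(e^2)$. This alone is insufficient. Least squares controls only the mean of $e^2$, and if the error is concentrated on a few examples then squaring it does not help.

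The filter rules out such concentration in all directions at once. On the examples it keeps, the residual in any direction is at most $\sqrt\kappa$ times its root mean square (Lemma~\ref{lem:filter}). The root mean square error $\Delta_t$ in the gate directions then satisfies a recursion of the form
\[
\Delta_{t+1}\le C\sqrt\kappa\,\Delta_t^2+\poly(\tau)\cdot\nu ,
\]
where $\nu$ is the error of the projection. This has a stable fixed point once $\kappa\nu^2\poly(\tau)$ is small. The factor $\kappa$ grows linearly in $r$, while $\nu^2$ is about $\tau^2\lambda_r$. We therefore need $r\lambda_r$ to be small, which is the source of the threshold $1/j$.

\section{Teachers with Arbitrary Spectrum}

Without spectral decay, our bound depends on the size of a tree-like derivation of the output.

\begin{definition}[Derivation Size]
A set $J$ of arguments of a gate $v$ \emph{forces $v$ at $x$} if $g_v(x')=g_v(x)$ for every $x'\in\cube$ that satisfies $g_u(x')=g_u(x)$ for all $u\in J$. Put $S_u(x)=0$ for input bits, and
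\[
S_v(x)=1+\min_{J\text{ forcing }v\text{ at }x}\ \sum_{u\in J}S_u(x)
\]
for gates. The \emph{derivation size} of the circuit is $\max_xS_o(x)$.
\end{definition}

\begin{theorem}[Distillation for Every Spectrum]\label{thm:any}
Suppose the teacher $(\tau,\eta)$-represents a circuit with at most $s$ gates and derivation size at most $S$, where $\eta^2\le c\,\eps/(s^2S^2\tau^{4K})$. There is an algorithm that sees only $x$, $f(x)$ and a random projection of $\varphi(x)$ on its samples, and with probability at least $0.95$ returns a ReLU student of error at most $\eps$. The projection dimension, sample complexity, student size and running time after projection are $\poly(d,s,S,\tau,1/\eps)$.
\end{theorem}

This student is not trained layer by layer. It solves a semidefinite program whose objective is learned by a perceptron.

\begin{corollary}\label{cor:classes}
For $\eta=0$, the bounds of Theorem~\ref{thm:any} are $2^{O(L)}\poly(d,\tau,1/\eps)$ for circuits of depth $L$. They are $\poly(d,s,\tau,1/\eps)$ for formulas of size $s$. The latter bound also holds if $f$ is computed by a decision tree or deterministic branching program of size $s$, and the $0/1$ indicator that each edge is traversed equals $w\cdot\varphi$ for some $\|w\|\le\tau$.
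\end{corollary}

For decision trees, the last assumption is that of~\cite{Boi24}. The next result shows that both of our upper bounds have the right form.

\begin{theorem}[The Threshold Is Sharp]\label{thm:lower}
Let $\mathcal D$ be uniform on $\cube$. There is a teacher of width $m\le2^{d+2}$ that $(\sqrt{10(d+1)},0)$-represents a circuit of fan-in two and depth $2d+1$, such that every ReLU student of error at most $1/3$ has $\Omega(2^{d/2}/\sqrt d)$ parameters.
\end{theorem}

This teacher has $\lambda_j\le1/j$, so the informal main theorem has no polynomial analogue at $\alpha=0$. For fixed $\alpha>0$ it also has $\lambda_j\le Aj^{-1-\alpha}$ with $A=2^{\alpha(d+2)}$. Its students have size at least $A^{(1/2-o(1))/\alpha}$, while $d$, $L$ and $\tau$ are $O(\log A)$. Hence the exponent must be of order $1/\alpha$.

\subsection{Discussion}

We assume linear representation and do not derive it from the training of the teacher. Our polynomials have large degree, especially for exponents close to one, which are reported for learned representations~\cite{AMGR22}. The lower bound is sharp in terms of depth, but its circuit has exponentially many gates. One case therefore remains open: a polynomial-size circuit with superpolynomial derivation size, represented by a teacher with $k\lambda_{k+1}>\theta$ for all polynomially large $k$.

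\begin{thebibliography}{HMVC24}
\small
\bibitem[AB99]{AB99} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem[AMGR22]{AMGR22} K.~K.~Agrawal, A.~K.~Mondal, A.~Ghosh, and B.~Richards. $\alpha$-ReQ: Assessing representation quality in self-supervised learning by measuring eigenspectrum decay. In \emph{NeurIPS}, 2022.
\bibitem[Boi24]{Boi24} E.~Boix-Adser\`a. Towards a theory of model distillation. arXiv:2403.09053, 2024.
\bibitem[Col02]{Col02} M.~Collins. Discriminative training methods for hidden Markov models. In \emph{EMNLP}, 2002.
\bibitem[Dan26]{Dan26} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
\bibitem[DS01]{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
\bibitem[DV04]{DV04} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. Syst. Sci.}, 68, 2004.
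\bibitem[GGM86]{GGM86} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{J. ACM}, 33, 1986.
\bibitem[GJ95]{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem[GK25]{GK25} S.~Gupta and S.~Karmalkar. Efficient knowledge distillation via curriculum extraction. arXiv:2503.17494, 2025.
\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[HM16]{HM16} E.~Hazan and T.~Ma. A non-generative framework and convex relaxations for unsupervised learning. arXiv:1610.01132, 2016.
\bibitem[HMT11]{HMT11} N.~Halko, P.-G.~Martinsson, and J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 53, 2011.
\bibitem[HMVC24]{HMVC24} K.~H\"anni, J.~Mendel, D.~Vaintrob, and L.~Chan. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.
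\bibitem[HVD15]{HVD15} G.~Hinton, O.~Vinyals, and J.~Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
\bibitem[Jub18]{Jub18} B.~Juba. Polynomial-time probabilistic reasoning with partial observations via implicit learning in probability logics. arXiv:1806.11204, 2018.
\bibitem[LW26]{LW26} T.~Le and M.~Weber. Towards distillation guarantees under algorithmic alignment for combinatorial optimization. arXiv:2605.20074, 2026.
\bibitem[Mal24]{Mal24} E.~Malach. Auto-regressive next-token predictors are universal learners. In \emph{ICML}, 2024.
\bibitem[PLM+24]{PLM24} A.~Panigrahi, B.~Liu, S.~Malladi, A.~Risteski, and S.~Goel. Progressive distillation induces an implicit curriculum. arXiv:2410.05464, 2024.
\bibitem[RBK+15]{RBK15} A.~Romero, N.~Ballas, S.~E.~Kahou, A.~Chassang, C.~Gatta, and Y.~Bengio. FitNets: Hints for thin deep nets. In \emph{ICLR}, 2015.
\bibitem[vN56]{vN56} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
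\bibitem[Wel09]{Wel09} M.~Welling. Herding dynamical weights to learn. In \emph{ICML}, 2009.
\bibitem[WLS23]{WLS23} N.~Wies, Y.~Levine, and A.~Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. In \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{Organization}
Appendix~\ref{app:prelim} collects standard facts and three lemmas about a single block. Appendix~\ref{app:teacher} analyzes the projection of the teacher, and Appendix~\ref{app:student} proves Theorem~\ref{thm:main}. Appendix~\ref{app:any} proves Theorem~\ref{thm:any} and Corollary~\ref{cor:classes}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{app:prelim}

For a quantity $e$ that takes the value $e_j$ on example $j$, and for $I\subseteq[N]$, we write
\[
\|e\|_I^2=\frac1N\sum_{j\in I}e_j^2 .
\]
The normalization is always $1/N$, so this seminorm decreases when $I$ shrinks. For a polynomial $p$, we write $\|p\|_1$ for the sum of the absolute values of its coefficients.

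\subsection{Probability Facts}

\begin{fact}[Gaussian Matrices~\cite{DS01,HMT11}]\label{fact:gauss}
Let $G$ be an $r\times n$ matrix of independent standard Gaussians.
\begin{enumerate}
\item If $r\ge n$, its least singular value is at least $\sqrt r-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$.
\item For every fixed matrix $B$, $\E\|GB\|\le\sqrt r\,\|B\|+\|B\|_F$.
\item For every fixed vector $u$, $\Pr[\|Gu\|>2\sqrt r\,\|u\|]\le e^{-r/2}$.
\end{enumerate}
\end{fact}

\begin{fact}[Generalization~\cite{GJ95,AB99}]\label{fact:vc}
The signs of ReLU networks with a fixed architecture and $W$ parameters form a class of VC dimension $O(W^2)$. With probability $0.99$ over $N$ samples, the training error and true error of every member differ by at most $CW/\sqrt N$.
\end{fact}

\subsection{Properties of a Single Block}

\begin{lemma}[Gradient Descent Fits Every Direction]\label{lem:gd}
Let $\|\chi_j\|\le\Lambda$ for $j\in I$. Let $V$ be obtained from zero by $T$ gradient steps of size $1/(2\Lambda^2)$ on $\frac1N\sum_{j\in I}\|V\chi_j-z_j\|^2$. Then, for all vectors $a$ and $\beta$,
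\[
\|a\cdot(V\chi-z)\|_I\le\|\beta\cdot\chi-a\cdot z\|_I+\Lambda\|\beta\|/\sqrt T .
\]
\end{lemma}

\begin{proof}
The update is $V\leftarrow V-\frac1{N\Lambda^2}\sum_{j\in I}(V\chi_j-z_j)\chi_j^\top$. Multiplying by $a^\top$ shows that the vectors $V^\top a$ are the gradient descent iterates $\beta_0=0,\beta_1,\dots$ for $F(\beta)=\|\beta\cdot\chi-a\cdot z\|_I^2$. The function $F$ is convex and $2\Lambda^2$-smooth. Hence $F(\beta_i)$ is non-increasing, and for every $\beta$,
\[
F(\beta_{i+1})\le F(\beta)+\Lambda^2\big(\|\beta_i-\beta\|^2-\|\beta_{i+1}-\beta\|^2\big).
\]
Summing gives $F(\beta_T)\le F(\beta)+\Lambda^2\|\beta\|^2/T$. Take square roots.
\end{proof}

The next lemma is a standard property of random features. We prove the form we need.

\begin{lemma}[Random Features]\label{lem:rf}
Let $n=d+r$, and fix points $u_j\in\R^n$ with $\|u_j\|_1\le H$ for $j\in I\subseteq[N]$. Draw $\chi$ as in Definition~\ref{def:scheme}. Then $\|\chi(u_j)\|\le4H$. Moreover, for $\zeta>0$ and $M\ge\poly(n,H,L,1/\zeta)$, the following holds with probability at least $1-1/(100L)$. For every polynomial $p$ of degree at most $3K$, some $\beta\in\R^M$ satisfies
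\[
\|\beta\|\le CH^{3K}\|p\|_1,\qquad\|\beta\cdot\chi(u)-p(u)\|_I\le\zeta\|p\|_1 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $|\omega\cdot u_j|\le H$ and $|b|\le3H$.

Let $0\le\ell\le3K$ and $|y|\le1$. For $\ell\ge2$, Taylor's formula at $-1$ writes $y^\ell$ as an affine function of $y$ plus $\int_{-1}^1\ell(\ell-1)b^{\ell-2}\sigma(y-b)\,db$. The affine functions are spanned by
\[
\int_{-3}^{-2}\sigma(y-b)\,db=y+\tfrac52,\qquad\int_{-2}^{-1}\sigma(y-b)\,db=y+\tfrac32 .
\]
After rescaling, we obtain for each $\ell$ a function $\psi_\ell$ with $|\psi_\ell|\le CH^{3K}$ and $y^\ell=\E_b[\psi_\ell(b)\sigma(y-b)]$ for $|y|\le H$. Here $b$ is uniform on $[-3H,H]$.

For a multi-index $\mu$ of degree $\ell$, let $\mathcal L_\mu(\omega)$ be the product over $i$ of the Legendre polynomials of degree $\mu_i$ in $\omega_i$. It is bounded by one on $[-1,1]^n$. It is orthogonal to every monomial of degree $\ell$ other than $\omega^\mu$, since such a monomial has degree less than $\mu_i$ in some $\omega_i$. Thus $\E_\omega[\mathcal L_\mu(\omega)(\omega\cdot u)^\ell]$ is a positive multiple of $u^\mu$. The multiple depends only on the nonzero entries of $\mu$, so it is at least a constant. Combining the two identities gives
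\[
u^\mu=\E_{\omega,b}\big[\pi_\mu(\omega,b)\,\sigma(\omega\cdot u-b)\big]\quad\text{for }\|u\|_1\le H,\qquad|\pi_\mu|\le CH^{3K}.
\]
Put $\beta^\mu=M^{-1/2}(\pi_\mu(\omega_i,b_i))_{i\le M}$, so $\|\beta^\mu\|\le CH^{3K}$. Then $\beta^\mu\cdot\chi(u_j)$ is an average of $M$ independent unbiased estimates of $u_j^\mu$, each bounded by $CH^{3K+1}$. Therefore
\[
\E\sum_{|\mu|\le3K}\|\beta^\mu\cdot\chi(u)-u^\mu\|_I^2\le C(n+1)^{3K}H^{6K+2}/M .
\]
By Markov's inequality, the sum is at most $\zeta^2$ with the stated probability. The lemma follows by taking linear combinations.
\end{proof}

\begin{lemma}[Restoration]\label{lem:restore}
Let $G$ be the multilinear extension of a $\pm1$-valued function of $\ell\le K$ bits, and let $q(y)=(3y-y^3)/2$. For $\gamma\in\{\pm1\}^\ell$ and $e\in\R^\ell$,
\[
\big|G\big(q(\gamma_1+e_1),\dots,q(\gamma_\ell+e_\ell)\big)-G(\gamma)\big|\le C\sum_{i}\big(e_i^2+|e_i|^{3K}\big).
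\]
\end{lemma}

\begin{proof}
We have $q(\gamma_i+e_i)=\gamma_i-(3\gamma_ie_i^2+e_i^3)/2$. So the difference is a polynomial in $e$ with bounded coefficients, whose monomials have degree between $2$ and $3K$. Each monomial is at most $\|e\|_\infty^2+\|e\|_\infty^{3K}$ in absolute value.
\end{proof}

\section{Projecting the Teacher}\label{app:teacher}

\begin{lemma}[The Projection Preserves All Gates]\label{lem:proj}
There is a constant $C_1$, independent of $c$, such that the following holds in both cases of Theorem~\ref{thm:main}. Let $\nu^2=C_1\tau^2\theta/r$ and $N\ge CL\tau^4k^2/\theta^2$. With probability at least $0.97$, we have $|I_0|\ge(1-\eps/8)N$, and every gate $v$ has a vector $a_v\in\R^r$ with
\[
\|a_v\|\le2\tau,\qquad\|a_v\cdot z-g_v\|_{[N]}\le\nu .
\]
\end{lemma}

\begin{proof}
Pad $\varphi$ with zeros so that $m\ge2k$, and let $\hat\lambda_j$ be the eigenvalues of $\hat\Sigma$. The variables $(w_v\cdot\varphi-g_v)^2$ lie in $[0,4\tau^2]$ and have mean at most $\theta/k$. By Hoeffding's inequality and a union bound over at most $K^L$ gates, with probability $0.995$,
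\[
\|w_v\cdot\varphi-g_v\|_{[N]}^2\le2\theta/k\quad\text{for all }v .
\]
It remains to find $a_v$ with $\|a_v\cdot z-w_v\cdot\varphi\|_{[N]}\le C\tau\sqrt{\theta/k}$ and to bound $|I_0|$.

\medskip\noindent\textbf{Principal Components:}
Here $I_0=[N]$. Since $\E\|\hat\Sigma-\Sigma\|_F^2\le1/N$, Weyl's inequality gives $\hat\lambda_{k+1}\le\lambda_{k+1}+10/\sqrt N\le2\theta/k$ with probability $0.99$. Take $a_v=Pw_v$. Then
\[
\|a_v\cdot z-w_v\cdot\varphi\|_{[N]}^2=\|\hat\Sigma^{1/2}(\mathrm{Id}-P^\top P)w_v\|^2\le\tau^2\hat\lambda_{k+1}.
\]

\medskip\noindent\textbf{Random Projection:}
The expected squared distance from $\varphi(x)$ to the top $k$-dimensional eigenspace of $\Sigma$ is at most $\theta$. With probability $0.995$, its sample average is at most $200\theta$. The top eigenspace of $\hat\Sigma$ minimizes this average among $k$-dimensional subspaces. So $\sum_{j>k}\hat\lambda_j\le200\theta$, and hence $\hat\lambda_{2k+1}\le200\theta/k$.

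Let the columns of $U$ be the top $2k$ eigenvectors of $\hat\Sigma$, and let $B=(\mathrm{Id}-UU^\top)\hat\Sigma^{1/2}$. Then $\|B\|_F^2\le200\theta$ and $\|B\|^2\le200\theta/k$. The matrix $P$ is independent of the sample. For a large enough integer $C_0$, Fact~\ref{fact:gauss} and Markov's inequality show that each of the following holds with probability $0.995$:
\begin{itemize}
\item the least singular value of $PU$ is at least $1/2$;
\item $\|PB\|\le200(\|B\|+\|B\|_F/\sqrt r)\le C\sqrt{\theta/k}$;
\item at most $200e^{-r/2}N\le\eps N/8$ examples have $\|z_j\|>2$.
\end{itemize}
Let $a_v$ be the minimum-norm solution of $(PU)^\top a_v=U^\top w_v$, so $\|a_v\|\le2\tau$. The vector $P^\top a_v-w_v$ is orthogonal to the columns of $U$. Therefore
\[
\|a_v\cdot z-w_v\cdot\varphi\|_{[N]}=\|B^\top(P^\top a_v-w_v)\|\le2\tau\|PB\|+\tau\|B\|\le C\tau\sqrt{\theta/k}.\qedhere
\]
\end{proof}

\section{Student Training}\label{app:student}

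\subsection{The filter}

\begin{lemma}[Pointwise Control of the Residual]\label{lem:filter}
For each $t\in[L]$, we have $|I_{t-1}\setminus I_t|\le\eps N/(8L)$. For every $j\in I_t$ and $a\in\R^r$,
\[
|a\cdot(h_t(x_j)-z_j)|\le\sqrt\kappa\,\|a\cdot(h_t-z)\|_{I_{t-1}} .
\]
Moreover, $\|(x_j,h_t(x_j))\|_1\le H$ for all $0\le t\le L$ and $j\in I_t$.
\end{lemma}

\begin{proof}
We have $\sum_{j\in I_{t-1}}\rho_j^\top R_t^+\rho_j=N\operatorname{tr}(R_t^+R_t)\le Nr$. So at most $Nr/\kappa=\eps N/(8L)$ examples are removed. Each $\rho_j$ with $j\in I_{t-1}$ lies in the range of $R_t$. Cauchy--Schwarz then gives $(a\cdot\rho_j)^2\le(a^\top R_ta)(\rho_j^\top R_t^+\rho_j)$, which is the second claim.

The last claim is clear for $t=0$. If it holds for $t-1$, the features of block $t$ have norm at most $4H$ on $I_{t-1}$. Lemma~\ref{lem:gd} with $\beta=0$ gives $\|a\cdot(h_t-z)\|_{I_{t-1}}\le2\|a\|$ for all $a$. By the second claim, $\|\rho_j\|\le2\sqrt\kappa$ on $I_t$. Hence $\|h_t(x_j)\|\le2+2\sqrt\kappa$ there, as required.
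\end{proof}

\subsection{The error does not grow with depth}

Condition on the event of Lemma~\ref{lem:proj}, and let $\xi_v=a_v\cdot z-g_v$. Then $\|\xi_v\|_{I_0}\le\nu$, and $|\xi_v|\le5\tau$ on $I_0$.

\begin{lemma}[Main Invariant]\label{lem:inv}
There is a constant $C_2\ge1$, independent of $c$, with the following property. Put $\Delta=8C_2\tau^{3K-1}\nu$ and $\delta=\sqrt\kappa\,\Delta$. If $c$ is small enough, then $\delta\le1/(2C_2)$. If also $M,T\ge\poly(d,k,L,\tau,1/\eps)$, then with probability $0.99$ over the random features,
\begin{equation}\label{eq:inv}
\|a_v\cdot(h_t-z)\|_{I_{t-1}}\le\Delta\qquad\text{for all }t\in[L]\text{ and all gates }v\text{ of depth at most }t .
\end{equation}
\end{lemma}

\begin{proof}
By the definitions of $\kappa$, $\nu$ and $\theta$,
\[
\delta^2=\frac{8rL}{\eps}\cdot64C_2^2\tau^{6K-2}\cdot\frac{C_1\tau^2\theta}{r}=512\,C_1C_2^2\,c .
\]
This proves the first claim.

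The features $\chi_t$ are independent of $I_{t-1}$ and $h_{t-1}$. By Lemma~\ref{lem:filter}, we may apply Lemma~\ref{lem:rf} to the points $(x_j,h_{t-1}(x_j))$ with $j\in I_{t-1}$. With probability $0.99$, its conclusion holds for all $L$ blocks. Assume this.

We prove \eqref{eq:inv} by induction on $t$. Let $v$ have depth at most $t$. Let $u_1,\dots,u_\ell$ be its arguments and $G_v$ the multilinear extension of its gate function. Define a polynomial in $(x,h)\in\R^{d+r}$ by
\[
p_v(x,h)=G_v\big(q(y_{u_1}),\dots,q(y_{u_\ell})\big),\qquad
y_u=\begin{cases}x_u&\text{if $u$ is an input bit,}\\ a_u\cdot h&\text{if $u$ is a gate.}\end{cases}
\]
It has degree at most $3K$, and $\|p_v\|_1\le C(2\tau\sqrt r)^{3K}$.

\medskip\noindent\textbf{The Polynomial Is Accurate:}
Evaluate $p_v$ at $h=h_{t-1}(x)$, and let $e_u=y_u-g_u$. For an input bit, $e_u=0$. This covers every argument when $t=1$. If $u$ is a gate, it has depth at most $t-1$, and
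\[
e_u=e'_u+\xi_u,\qquad\text{where }e'_u=a_u\cdot(h_{t-1}-z).
\]
The induction hypothesis gives $\|e'_u\|_{I_{t-1}}\le\|e'_u\|_{I_{t-2}}\le\Delta$. Lemma~\ref{lem:filter} then gives $|e'_u|\le\delta\le1$ on $I_{t-1}$. So, on $I_{t-1}$,
\[
e_u^2+|e_u|^{3K}\le C\big(\delta\,|e'_u|+\tau^{3K-1}|\xi_u|\big).
\]
By Lemma~\ref{lem:restore} and the triangle inequality,
\begin{equation}\label{eq:poly}
\|p_v-g_v\|_{I_{t-1}}\le C_2\big(\delta\Delta+\tau^{3K-1}\nu\big)\le\frac\Delta2+\frac\Delta8 .
\end{equation}
The first inequality defines $C_2$, which depends only on $K$.

\medskip\noindent\textbf{The Trained Block Is Nearly as Accurate:}
Choose $\zeta$ in Lemma~\ref{lem:rf} so that $\zeta\cdot C(2\tau\sqrt r)^{3K}\le\nu$. We get a vector $\beta$ of polynomially bounded norm with $\|\beta\cdot\chi_t-p_v\|_{I_{t-1}}\le\nu$. Choose $T$ so that $4H\|\beta\|/\sqrt T\le\nu$. These choices of $M$ and $T$ are polynomial, and do not depend on $v$, $t$ or $N$. By Lemma~\ref{lem:gd} and \eqref{eq:poly},
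\begin{align*}
\|a_v\cdot(h_t-z)\|_{I_{t-1}}
&\le\|\beta\cdot\chi_t-p_v\|_{I_{t-1}}+\|p_v-g_v\|_{I_{t-1}}+\|\xi_v\|_{I_{t-1}}+\nu\\
&\le\tfrac58\Delta+3\nu\le\Delta .\qedhere
\end{align*}
\end{proof}

\subsection{Student sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the events of Lemmas~\ref{lem:proj} and~\ref{lem:inv}. Since $g_o=f$, we have $\|a_o\cdot h_L-f\|_{I_L}\le\Delta+\nu$. Apply Lemma~\ref{lem:gd} to the last stage, with features $h_L(x_j)$, scalar target $f$, $\Lambda=4H$ and $\beta=a_o$. For polynomially large $T$, the trained vector $a$ satisfies
\[
\|a\cdot h_L-f\|_{I_L}^2\le(\Delta+2\nu)^2\le4\Delta^2=\frac{4\delta^2}\kappa\le\frac1\kappa\le\frac\eps8 .
\]
Each misclassified example in $I_L$ contributes at least $1/N$ to the left side, so there are at most $\eps N/8$ of them. At most $\eps N/8$ examples lie outside $I_0$, and the $L$ filters remove at most $\eps N/8$ more. The training error on the full sample is therefore at most $3\eps/8$.

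The student is a ReLU network with a fixed architecture and $W=\poly(d,r,L,M)$ parameters, and $W$ does not depend on $N$. Take $N\ge CW^2/\eps^2$, and large enough for Lemma~\ref{lem:proj}. By Fact~\ref{fact:vc}, the true error is at most $\eps$. The total failure probability is at most $0.03+0.01+0.01$.
\end{proof}

\section{Distillation for Every Spectrum}\label{app:any}

\subsection{The algorithm}

Let $P$ have independent $\mathcal N(0,1/r)$ entries, where $r\ge Cs^2S^2\tau^{4K+2}/\eps$. Define $z(x)\in[-2,2]^{r+1}$ as follows. Take $P\varphi(x)$, and replace it by zero if its norm exceeds $2$. Round each coordinate toward zero to a multiple of $1/r$. Then add the coordinate $z_0(x)=f(x)$.

Let $\mathcal K$ be the set of linear functionals $\pE$ on polynomials of degree at most $4K$ in $z\in\R^{r+1}$ such that
\[
\pE[1]=1,\qquad\pE[p^2]\ge0\ \text{ for }\deg p\le2K,\qquad|\pE[z^\mu]|\le2^{4K}\ \text{ for }|\mu|\le4K .
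\]
Evaluation at any $z(x)$ belongs to $\mathcal K$. Let $\Psi(x,z)$ be the vector of all monomials of degree at most $4K$ in $(x,z)$. For $x\in\cube$ and $\pE\in\mathcal K$,
\[
\|\pE\,\Psi(x,\cdot)\|\le\Lambda:=2^{4K}(d+r+2)^{2K}.
\]

For a vector $\Theta$, let $\pE_{\Theta,x}\in\mathcal K$ maximize $\langle\Theta,\pE\,\Psi(x,\cdot)\rangle$ up to an additive error of $1$. The student with parameter $\Theta$ predicts $\sign(\pE_{\Theta,x}[z_0])$. To train it, set $\Theta_0=0$ and process fresh samples $x_1,\dots,x_N$ by
\begin{equation}\label{eq:perc}
\Theta_t=\Theta_{t-1}+\Psi(x_t,z(x_t))-\pE_t\,\Psi(x_t,\cdot),\qquad\pE_t=\pE_{\Theta_{t-1},x_t}.
\end{equation}
Return $\Theta_{t-1}$ for a uniformly random $t\in[N]$.

\paragraph{Efficiency}
In the coordinates $\pE[z^\mu]$ with $\mu\ne0$, the set $\mathcal K$ is bounded and is defined by linear and semidefinite constraints. The uniform distribution on $[-1,1]^{r+1}$ has a positive definite rational moment matrix. So $\mathcal K$ contains a known ball of radius $2^{-\poly(r)}$. The ellipsoid method therefore optimizes linear functions over $\mathcal K$ to exponentially small error, in deterministic polynomial time~\cite{GLS88}. Move its answer slightly toward the center of the ball and round. For $\|\Theta\|\le2\Lambda N$, this gives a valid $\pE_{\Theta,x}\in\mathcal K$ on a fixed grid with polynomially many bits. Thus every $\Theta_t$ has polynomial bit length. With $\Theta$ fixed, the prediction is a Boolean circuit of polynomial size, which we convert to a ReLU network gate by gate.

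\subsection{A polynomial that detects mistakes}

The following objects are used only in the analysis. For a gate $v\ne o$, let $a_v=Pw_v$, extended by zero in coordinate $0$. Let $a_o$ select the coordinate $z_0$. Put $\xi_v(x)=a_v\cdot z(x)-g_v(x)$, so that $\xi_o=0$.

For fixed $w$ and $\varphi$, the variable $Pw\cdot P\varphi$ has mean $w\cdot\varphi$ and variance at most $2\|w\|^2\|\varphi\|^2/r$. Rounding changes $a_v\cdot z$ by at most $\|a_v\|/\sqrt r$. Replacement by zero has probability at most $e^{-r/2}$ and gives $\xi_v^2\le1$. Hence $\E_P\E_x[\xi_v^2]\le C(\eta^2+\tau^2/r)$. By Markov's inequality and Fact~\ref{fact:gauss}, with probability $0.98$ over $P$,
\begin{equation}\label{eq:goodP}
\|a_v\|\le2\tau\quad\text{and}\quad\E_x[\xi_v^2]\le Cs(\eta^2+\tau^2/r)\qquad\text{for every gate }v .
\end{equation}
Fix such a $P$.

For a gate $v$ with arguments $u_1,\dots,u_\ell$, let
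\[
\Gamma_v=\big\{(g_{u_1}(x),\dots,g_{u_\ell}(x),g_v(x)):x\in\cube\big\}.
\]
Let $\mathcal J_v$ be the space of polynomials in $\ell+1$ variables, of degree at most $2K$, that vanish on $\Gamma_v$. Choose a basis of $\mathcal J_v$ with orthonormal coefficient vectors, and let $Q_v$ be the sum of the squares of its members. With $y_u=x_u$ for input bits and $y_u=a_u\cdot z$ for gates, define
\[
Q(x,z)=\sum_vQ_v(y_{u_1},\dots,y_{u_\ell},y_v).
\]
This polynomial has degree at most $4K$, and $\|Q\|_1\le Cs(2\tau\sqrt r)^{4K}$. Each basis polynomial vanishes at the true gate values and is $C\tau^{2K}$-Lipschitz on $[-4\tau,4\tau]^{\ell+1}$. So \eqref{eq:goodP} gives
\begin{equation}\label{eq:complete}
\E_x\,Q(x,z(x))\le Cs^2\tau^{4K}(\eta^2+\tau^2/r).
\end{equation}

\begin{lemma}[Mistakes Are Detected]\label{lem:sound}
For every $x\in\cube$ and $\pE\in\mathcal K$, we have $\pE\,Q(x,\cdot)\ge0$. If $\sign(\pE[z_0])\ne f(x)$, then $\pE\,Q(x,\cdot)\ge1/(CS^2)$.
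\end{lemma}

\begin{proof}
Fix $x$. Each $Q_v$ is a sum of squares of polynomials of degree at most $2K$ in $z$. Hence $0\le\pE Q_v\le\pE Q$.

Put $e_u=(1-g_u(x)y_u)/2$. Let $J$ force $v$ at $x$, and consider the affine function
\[
F=\sum_{u\in J}e_u-e_v
\]
of $(y_{u_1},\dots,y_{u_\ell},y_v)$. At the point of $\Gamma_v$ given by $x'$, the value of $e_u$ is the indicator of $g_u(x')\ne g_u(x)$. By the definition of forcing, $F\ge0$ on $\Gamma_v$. A point of $\Gamma_v$ is determined by its first $\ell$ coordinates. So $\sqrt F$ agrees on $\Gamma_v$ with a multilinear polynomial $p$ in those coordinates, whose coefficients are bounded by a constant. Thus $F-p^2$ lies in $\mathcal J_v$ and has bounded coefficients.

Every basis polynomial $b$ of $\mathcal J_v$ satisfies $(\pE b)^2\le\pE[b^2]$, since $\pE[(b-\pE b)^2]\ge0$. Expanding $F-p^2$ in this basis gives
\[
\pE F\ge\pE[F-p^2]\ge-C\sqrt{\pE Q_v},
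\qquad\text{and so}\qquad
\pE e_v\le\sum_{u\in J}\pE e_u+C\sqrt{\pE Q}.
\]
Input bits have $e_u=0$. By induction, $\pE e_v\le C\,S_v(x)\sqrt{\pE Q}$ for every gate. A wrong prediction means that $\pE e_o=(1-f(x)\pE[z_0])/2\ge1/2$, which proves the lemma.
\end{proof}

\subsection{Sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Evaluation at $z(x_t)$ belongs to $\mathcal K$. So the choice of $\pE_t$ gives $\langle\Theta_{t-1},\Theta_t-\Theta_{t-1}\rangle\le1$. Therefore
\[
\|\Theta_t\|^2\le\|\Theta_{t-1}\|^2+2+4\Lambda^2,
\qquad\text{and hence}\qquad\|\Theta_N\|\le3\Lambda\sqrt N .
\]
Sum \eqref{eq:perc} over $t$ and take the inner product with the coefficient vector of $Q$. This gives
\[
\sum_{t\le N}\pE_t\,Q(x_t,\cdot)\le\sum_{t\le N}Q(x_t,z(x_t))+3\Lambda\sqrt N\,\|Q\|_1 .
\]
By Lemma~\ref{lem:sound}, the number of rounds in which $\Theta_{t-1}$ errs on $x_t$ is at most $CS^2$ times the left side. Since $x_t$ is independent of $\Theta_{t-1}$, inequality \eqref{eq:complete} bounds the expected error of the returned student by
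\[
CS^2\Big(s^2\tau^{4K}(\eta^2+\tau^2/r)+\Lambda\|Q\|_1/\sqrt N\Big).
\]
This is at most $\eps/100$ by the assumption on $\eta$, the choice of $r$, and a polynomially large choice of $N$. By Markov's inequality, the error exceeds $\eps$ with probability at most $0.01$. Adding the failure probability of \eqref{eq:goodP} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
The set of all arguments of a gate forces it. So the derivation size is at most $K^L$ for circuits of depth $L$, and at most $s$ for formulas.

A decision tree is a branching program, so consider a branching program, which we may assume computes a nonconstant function. Merge its sinks into one accepting and one rejecting node. Build a circuit of fan-in two as follows. The gate for the start node is constantly true. The gate for an edge is the AND of the gate for its source and a literal. The gate for any other node is a chain of ORs over its incoming edges. The output gate has both sinks as arguments and copies the accepting one.

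At most one edge into a node is traversed, so each partial OR is a sum of edge indicators. The constant $1$ is the sum of the indicators of the edges leaving the start node. Hence, in the $\pm1$ encoding, the teacher $(O(s\tau),0)$-represents this circuit, which has $O(s)$ gates.

The output is forced by whichever sink is true. A true OR is forced by one true argument. A true edge is forced by its source and an input bit. The resulting derivation follows a single path of gates, so $S=O(s)$.
\end{proof}

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that \emph{every} $f:\cube\to\{\pm1\}$ has a teacher with the stated parameters. For each string $p$ of length at most $d$, including the empty string $\varnothing$, let
\[
\pi_p(x)=\mathbf 1[p\text{ is a prefix of }x],\qquad\pi'_p(x)=\pi_p(x)\cdot\mathbf 1[f(x)=1].
\]
There are fewer than $2^{d+2}$ such functions, and at most $2(d+1)$ are nonzero at any $x$. Let $\varphi$ list them, divided by $\sqrt{2(d+1)}$.

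These functions are the gates of a circuit of fan-in two. For $|p|=1$, the function $\pi_p$ depends on $x_1$ alone. For longer $p$, it is the AND of a literal and the function for the preceding prefix. For $|p|=d$, the function $\pi'_p$ is either $\pi_p$ or zero. For shorter $p$, it is the OR of the functions $\pi'$ for the two one-bit extensions of $p$. The gate $\pi'_\varnothing$ computes $f$ and has depth $2d+1$. In the $\pm1$ encoding, the gates are $2\pi_p-\pi_\varnothing$ and $2\pi'_p-\pi_\varnothing$. Each equals $w\cdot\varphi$ for some $w$ with $\|w\|\le\sqrt{10(d+1)}$.

It remains to choose $f$. There are at most $(W+d)^{O(W)}$ architectures with $d$ inputs and at most $W$ parameters. By Fact~\ref{fact:vc} and the Sauer--Shelah lemma, together they compute at most $2^{O(dW^2)}$ Boolean functions on $\cube$. By Hoeffding's inequality, a uniformly random $f$ is within error $1/3$ of a fixed function with probability at most $\exp(-2^d/18)$. If $W\le c\,2^{d/2}/\sqrt d$, a union bound shows that some $f$ has no student with at most $W$ parameters and error at most $1/3$.
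\end{proof}

\end{document}
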